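# The Complexity of Finding a Tensegrity Equilibrium in a Prescribed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

So and Ye [18] used semidefinite programming (SDP) to compute a realization of a tensegrity that carries a non-zero equilibrium stress. Their realization may have high dimension, although such realizations exist in every dimension in which the bars can be realized. We determine how far the dimension can be lowered, both in terms of treewidth and in terms of the number of edges. Suppose that a realization in $\mathcal R^d$ is given, and that we seek another one in $\mathcal R^d$ that is in equilibrium, up to a tolerance written in binary. For every fixed $d\ge2$, this problem is solvable in polynomial time on partial $d$-trees, and we prove that it is PLS-complete on partial $(d+1)$-trees with a single strut. In particular, on planar partial 3-trees it is easy in $\mathcal R^3$ and PLS-complete in $\mathcal R^2$. For graphs with $m$ edges, it is easy when $d\ge\sqrt{2m}-1$ and remains PLS-complete when $d\ge\sqrt{2m}-m^\gamma$, for any fixed $\gamma>0$.

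## 1 Introduction

Take a connected linkage of rigid bars and push two of its joints apart as far as they will go. The resulting framework carries a non-zero *equilibrium stress*. This principle is a basic tool of tensegrity theory [5]. It underlies the characterization by Belk and Connelly [2, 3] of the *3-realizable* graphs, those for which any realizable edge lengths can be realized in $\mathcal R^3$. Its proof uses compactness and the Inverse Function Theorem. It works in every dimension, but it gives no efficient way of finding the stressed configuration.

So and Ye [18] gave a constructive version. They maximize the distance by an SDP and, assuming strict feasibility, read the stress from the dual solution. This is the main step of their algorithm for realizing 3-realizable graphs. The SDP, however, lets the framework leave the space in which it was given. Its dimension can afterwards be reduced to the treewidth of the graph [3], or to about $\sqrt{2m}$ if there are $m$ edges [1]. Since a physical structure must stay in $\mathcal R^2$ or $\mathcal R^3$, one would like a version of their theorem that preserves the dimension.

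Known lower bounds do not exclude such a version. Saxe [15] showed that realizing a graph in a fixed dimension is NP-hard. Here, however, a realization is given and a solution always exists, so the problem is not NP-hard unless NP = coNP [13]. The appropriate class is PLS, the class of local search problems [11]. Hollender and Zampetakis [9] proved that finding a stationary point of a bounded smooth function, given by a Turing machine, is PLS-complete. Fearnley, Goldberg, Hollender and Savani [6, 7] proved that finding a KKT point is complete for PPAD ∩ PLS, even for a quadratic function on a box. These results do not concern distance constraints or sparse graphs. Universality theorems such as [12] simulate polynomials by linkages, but they do not keep the treewidth at three. On the positive side, Cifuentes and Moitra [4] give smoothed guarantees for low-rank SDP methods above the rank $\sqrt{2m}$.

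**1.1 Our Contribution** We show that, unless every problem in PLS is solvable in polynomial time, the treewidth bound cannot be lowered by one in any dimension $d\ge2$, and the bound $\sqrt{2m}$ cannot be lowered by $m^\gamma$. The hardness holds for finding *any* approximate equilibrium, stable or not. Our instances have one strut, and they satisfy the strict feasibility assumption of [18]. As in [18], polynomial time means polynomial in $\log(1/\epsilon)$, where $\epsilon$ is the tolerance. The instances use exponentially small tolerances and exponentially large ratios of lengths.

There are two obstacles. First, every critical point on every component of the configuration space is a solution, so all of them must be hard to find. Secondly, in a partial 3-tree only three distances pass through each separator, and a whole Boolean computation must fit through them. For the first we use a variant of the periodic function of [9]. Our main work concerns the second. We approximate any efficiently computable smooth function of two variables, together with its gradient, by an expression that can be evaluated on the edges of a planar 3-tree. We then enforce this evaluation with bars, keeping the vertices of the 3-tree near the corners of a large square.

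**1.2 Outline of the Paper** Section 2 fixes the terminology, and Section 3 states the problem and the main theorem. Section 4 constructs the hard function and its expression. Section 5 converts the expression into a tensegrity and proves the lower bounds. We close in Section 6. The upper bounds, which follow from known techniques, are proved in the Appendix.

## 2 Preliminaries

Let $G=(V,E)$ be a simple graph whose edges are labelled as bars, cables or struts. We always assume that the bars form a connected spanning subgraph and that some edge is not a bar. As in [18], only the bars have prescribed lengths. A *partial $k$-tree* is a graph of treewidth at most $k$.

**Definition 2.1.** *Let $\mathbf p=(p_i)$ be a configuration in $\mathcal R^d$. A configuration $\mathbf q$ in $\mathcal R^d$ is an $\epsilon$-realization if $\big|\|q_i-q_j\|^2-\|p_i-p_j\|^2\big|\le\epsilon$ for every bar $(i,j)$. Given a stress $\omega\in\mathcal R^E$, the net force at vertex $i$ is $f_i=\sum_{j:(i,j)\in E}\omega_{ij}(q_i-q_j)$.*

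We reduce from the following problem, called ITER.

**Fact 2.1.** (Morioka [14]; see also [9]) *Let $S:\{1,\dots,N\}\to\{1,\dots,N\}$ be given by a Boolean circuit. Call $v$ active if $S(v)>v$, and suppose that $1$ is active. It is PLS-complete to find an active $v$ such that $S(v)$ is inactive.*

A quantity is *moderate* if its absolute value is at most $2^{\mathrm{poly}(n)}$, where $n$ is the size of the input. We write $O^*(t)$ for a moderate multiple of $t$. Our parameters are fixed one after another, each with polynomially many bits. A moderate bound may depend on the parameters already fixed, but never on those still to be chosen. A product of polynomially many uniformly moderate factors is moderate. Two functions are *$\delta$-close* on a set if their values and their first derivatives differ there by at most $\delta$ in norm.

## 3 A Search Problem Formulation

The input consists of $G$, a rational configuration $\mathbf p$ in $\mathcal R^d$, and a rational $\epsilon\in(0,1)$, all written in binary.

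**Definition 3.1.** *Let $\mathbf q$ be an $\epsilon$-realization in $\mathcal R^d$. The pair $(\mathbf q,\omega)$ is a strong solution if $\omega$ equals $1$ on the cables and $-1$ on the struts, and $\|f_i\|\le\epsilon$ for all $i$. It is a weak solution if $\omega\ne\mathbf 0$ and $\|f_i\|\le\epsilon\|\omega\|_\infty$ for all $i$.*

Strong solutions have the form produced in [18, Theorems 4.1 and 4.2], and every strong solution is weak.

**Theorem 3.1.**

*(a) Finding a strong solution is in PLS.*

*(b) A strong solution can be found in polynomial time if $G$ is given with a tree decomposition of width at most $d$, or if $d\ge\sqrt{2|E|}-1$.*

*(c) For every fixed $d\ge2$, finding a weak solution is PLS-hard. This holds even if $G$ is a partial $(d+1)$-tree with one strut and no cables, and no realization in $\mathcal R^d$ has a non-zero equilibrium stress on the bars alone. For $d=2$, the graph $G$ can be taken to be planar.*

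*(d) For every fixed $\gamma>0$, with $d$ part of the input, finding a weak solution is PLS-hard on instances with $d\ge\sqrt{2|E|}-|E|^\gamma$.*

We make three comments before the proof. First, for fixed $d$ the decomposition in (b) can be computed in polynomial time. Secondly, planarity in (c) refers to the abstract graph, and bars may cross. Thirdly, the instances in (c) are strictly feasible. Since the bars carry no stress, the Jacobian of their squared lengths is surjective at $\mathbf p$. Hence we can decrease all these squared lengths by a small $\tau$, and then restore them by appending the coordinates of a regular simplex of squared side $\tau$. The resulting points are affinely independent.

## 4 A Hard Function and its Expression

**4.1 A Function on the Torus** Fix an instance of ITER. For $t=(y,z,w)$, put

$$C(y,z)=y^2+z^2-2,\qquad h_1(t)=C(y,z)^2+w^2-1 .$$

The surface $h_1=0$ is a torus, parametrized by $(y,z)=\sqrt{2+\cos\varphi}\,(\cos\theta,\sin\theta)$ and $w=\sin\varphi$.

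**Proposition 4.1.** *There are $C^2$ functions $A,B$ on $[-4,4]^2$, computable in polynomial time to any given number of bits and moderate together with their first two derivatives, and a number $0<\delta_0\le1/100$ with $1/\delta_0$ moderate, such that the following holds. Put*

$$h_2(t)=A(y,z)+(w+B(y,z))^2,\qquad h=(h_1,h_2).$$

*If $t\in[-3,3]^3$ and $|h_1(t)|\le\delta_0$, then $\|\nabla h_1(t)\|\ge1$. Moreover, either both singular values of the Jacobian $Dh(t)$ are at least $\delta_0$, or a solution of ITER can be computed in polynomial time from any rational point within $\delta_0$ of $t$.*

The pattern of valleys and ridges below follows [9], and the treatment of crossings follows [6, 10]. We give a full proof because we need the special form of $h_2$.

*Proof.* **A pattern on the grid.** Let $Q=\{(i,j)\in\mathbb Z^2:i,j\le0\}$. Let $D\subset\mathbb Z^2$ consist of $(1,0)$ and, for each active $v$, the points

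- $(2v,j)$ with $0\le j\le2v$;
- $(2u,2v)$ with $v\le u\le S(v)$;
- $(2u+1,2v)$ with $v\le u<S(v)$, provided that $u=v$ or $u$ is inactive.

A *window* is a set $\{i,i+1\}\times\{j,j+1\}$. It is *good* for a function on $\mathbb Z^2$ if the function is non-increasing along both of its rows, or along both of its columns. For the function $-\mathbf 1_{Q\cup D}$, a bad window arises in only two ways:

1. A point of $Q\cup D$ has neither its east nor its north neighbor in $Q\cup D$.
2. A point $(i,j)\notin Q\cup D$ has both its west and its south neighbor in $Q\cup D$.

The list shows that the first case occurs only at points $(2S(v),2v)$ with $v$ active and $S(v)$ inactive. The second case never occurs. Indeed, it would require $i\ge2$ and $j\ge0$. The number $i$ cannot be even, since every point of $D$ with odd first coordinate has its east neighbor in $D$. If $i=2u+1$, then the south neighbor is $(2u+1,2v)$ with $u=v$ or $u$ inactive. But the west neighbor $(2u,2v+1)$ lies in $D$ only if $u$ is active and $u>v$.

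Let $L=8N$ and $c_0(i,j)=\lfloor(\lfloor i/L\rfloor+\lfloor j/L\rfloor)/2\rfloor$. We obtain $c$ from $c_0$ as follows, for all integers $a,b$. If $a+b$ is odd, subtract $1$ on $(aL-1,bL-1)+D$. If $a+b$ is even, add $1$ on $(aL,bL)-D$.

No window meets two of these sets. Near a block corner $(aL,bL)$ of the first kind, $c$ is a constant plus a translate of $-\mathbf 1_{Q\cup D}$. Near one of the second kind, the picture is rotated by $\pi$ and negated, which preserves goodness. On every other window, $c$ is constant along the rows or along the columns. Hence every bad window of $c$ yields a solution of ITER. Note also that $c(i+2L,j)=c(i,j+2L)=c(i,j)+1$.

**Smoothing.** Let $\beta$ be an even, piecewise polynomial $C^2$ function that vanishes outside $[-1,1]$, decreases on $[0,1]$, and satisfies $\beta(s)+\beta(s-1)=1$ on $[0,1]$. Put

$$\bar c(\xi,\eta)=\sum_{i,j}c(i,j)\beta(\xi-i)\beta(\eta-j).$$

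Let $\chi$ be an even $C^2$ cutoff that equals $1$ for $|\varphi|\le\pi/8$ and decreases to $0$ at $|\varphi|=\pi/4$. Define $\psi(\varphi)=\varphi+\chi(\varphi)(\sin\varphi-\varphi)$ for $|\varphi|\le\pi/2$, and extend it by $\psi(\varphi+\pi)=\psi(\varphi)+\pi$. Then $\psi'\ge1/2$. The function

$$g(\theta,\varphi)=\theta+\psi(\varphi)-2\pi\,\bar c\,(L\theta/\pi,\;L\varphi/\pi+L/2)$$

is $2\pi$-periodic in both variables. On the square spanned by a good window, one partial derivative of $\bar c$ is non-positive, so one partial derivative of $g$ is at least $1/2$.

**The special form.** Write $g=A_0+2B\sin\varphi$, where

$$A_0=\frac{g(\theta,\varphi)+g(\theta,-\varphi)}2,\qquad B=\frac{g(\theta,\varphi)-g(\theta,-\varphi)}{4\sin\varphi}.$$

These are functions of $\theta$ and $\cos\varphi$. The rows $j$ with $3N\le j\bmod L\le5N$ were not modified. Therefore, within $\pi/8$ of $\varphi=0$ or $\varphi=\pi$, the function $A_0$ depends only on $\theta$, and $B=\pm1/2$.

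Consequently $A_0$ and $B$ are $C^2$ functions of $\theta$ and $C=\cos\varphi$, with moderate derivatives. They remain so when extended to $|C|>1$ by keeping them constant in $C$. Regard them as functions of $(y,z)\neq(0,0)$, and put $A=A_0-B^2-1+C^2$. Finally, multiply $A$ and $B$ by a cutoff that vanishes near the origin and equals $1$ for $y^2+z^2\ge1/2$. Then $h_2=g$ on the torus.

On the torus we have $\|\nabla h_1\|\ge2$. Over a good window, the tangential part of $\nabla h_2$ is bounded below by an absolute constant, so the singular values of $Dh$ have moderate reciprocals. If $|h_1(t)|\le\delta_0$, then $t$ is within $O(\delta_0)$ of a point $t'$ of the torus. For small $\delta_0$, the bounds at $t'$ pass to $t$ with the loss of a factor of two. If $t'$ lies over a bad window, then we find that window by estimating $(\theta,\varphi)$ and testing a constant number of candidates. ∎

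**4.2 Approximation by Expressions** We now describe the computations that a 3-tree will be able to perform.

**Definition 4.1.** *An expression is an affine function with rational coefficients, a sum $F_1+F_2$ of two expressions, or a composition $U\circ F$. Here $F$ is an expression, and $U$ is either an expression in one variable or the gate $\mathrm{root}(s)=\sqrt{1-s^2}$. An expression is tame on a set if the argument of every gate lies in $[-1/2,1/2]$ there.*

The size of an expression is the length of its description. In evaluating $U\circ F$ we compute $F$ only once, so each occurrence of a gate is evaluated once.

It is convenient to allow the gates $s^2$ and $\sin\pi s$ temporarily. Consider an expression of polynomial size that uses only these two gates, and whose intermediate values are moderate on a box. Their derivatives are then moderate by the chain rule. Replace each gate by a function that is $\delta$-close to it on a sufficiently large moderate interval. Each evaluation step multiplies the error by a moderate factor, so the result is $O^*(\delta)$-close to the original.

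We apply this observation twice. First, $k$ iterations of $u\mapsto2u^2-1$, started at $1-s^2/2^{2k+1}$, give $\cos(2^{k+1}\arcsin(s/2^{k+1}))$, which is $O^*(4^{-k})$-close to $\cos s$. With a rational approximation of $\pi$, this removes the sines. Secondly,

$$\mathrm{sq}(s)=2\rho^2\big(1-\mathrm{root}(s/\rho)\big)\tag{4.1}$$

is tame and $O^*(\rho^{-2})$-close to $s^2$ for large $\rho$. Thus both temporary gates can be eliminated. Squares also give products, by $4ab=(a+b)^2-(a-b)^2$.

**Proposition 4.2.** *Let $F$ be a $C^2$ function on $[-4,4]^2$, computable in polynomial time and moderate together with its first two derivatives. If $1/\delta$ is moderate, then we can compute in polynomial time an expression that is tame and $\delta$-close to $F$ on $[-3,3]^2$.*

We store bits in a single real number, as in [16]. We also split a grid into four parity classes so that errors in bit extraction are harmless, as in [7].

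*Proof.* **Interpolation.** Let $M$ be a large power of two. At each grid point $(i/M-4,\,j/M-4)$ near $[-3,3]^2$, finite differences give an affine function $\ell_{ij}$ with dyadic coefficients. Within distance $2/M$ of that point, $F-\ell_{ij}=O^*(M^{-2})$ and $\nabla(F-\ell_{ij})=O^*(M^{-1})$. Let $\zeta(s)=\cos^2(\pi s/2)$ on $[-1,1]$, and $\zeta=0$ elsewhere. The integer translates of $\zeta$ sum to one, so

$$F_1=\sum_{i,j}\zeta(M(y+4)-i)\,\zeta(M(z+4)-j)\,\ell_{ij}(y,z)$$

is $O^*(1/M)$-close to $F$. Fix $M$ so that this error is at most $\delta/2$.

Consider the terms with $i\equiv\alpha$ and $j\equiv\alpha'\pmod 2$, where $\alpha,\alpha'\in\{0,1\}$. Put $u=(M(y+4)+1-\alpha)/2$ and $u'=(M(z+4)+1-\alpha')/2$. Only $i=\alpha+2\lfloor u\rfloor$ and $j=\alpha'+2\lfloor u'\rfloor$ contribute, with weight

$$W=\sin^2(\pi u)\sin^2(\pi u').$$

Hence $F_1$ is a sum of twelve terms, each equal to $1$, $y$ or $z$ times a function $W\cdot J(\lfloor u\rfloor,\lfloor u'\rfloor)$. Here $J$ is a fixed linear combination of the output bits of a polynomial-size NAND circuit, whose inputs are the binary digits of $\lfloor u\rfloor$ and $\lfloor u'\rfloor$. It suffices to approximate $WJ$.

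**Signs.** Let $P_k$ be the $k$-fold iterate of $P(s)=(3s-s^3)/2$. It is an expression of size $O(k)$, it maps $[-1,1]$ to itself, and it preserves signs there. We have $1-P^2\le(1-s^2)^2$ and $P'=\frac32(1-s^2)$. Thus, for $0<|s|\le1$,

$$|P_k(s)-\operatorname{sgn}s|\le(1-s^2)^{2^k},\qquad 0\le P_k'(s)\le(3/2)^k(1-s^2)^{2^k-1}.$$

Since $s^2(1-s^2)^r\le1/(r+1)$, it follows that

$$|s|\,|P_k(s)-\operatorname{sgn}s|\le2^{-k/2},\qquad s^2P_k'(s)\le(3/4)^k.\tag{4.2}$$

**The circuit.** Number the wires $1,\dots,\kappa$ in order of evaluation. We store their bits $b_l$ as $\mu=\sum_lb_l8^{-l}$, with unevaluated wires set to zero. If $\mu$ has an error of at most $8^{-\kappa}/7$, then $8^l\mu$ is within $2/7$ of $b_l$ modulo $2$. As $\cos(2\pi/7)>1/2$, the value

$$\mathrm{read}_l(\mu)=\tfrac12\big(1-P_{k_0}(\cos(\pi8^l\mu))\big)$$

is within $(3/4)^{2^{k_0}}$ of $b_l$. It lies in $[0,1]$ for every real $\mu$. A NAND gate with inputs $a,b$ and output $l$ is simulated by

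$$\mu\mapsto\mu+8^{-l}\big(1-\mathrm{read}_a(\mu)\,\mathrm{read}_b(\mu)\big).$$

For large $k_0$, the accumulated error stays below $8^{-\kappa}/7$. Composing these maps and reading the output bits gives an expression $U$ in one variable. Given $\delta'$, we fix $k_0$ so that $|U(\mu)-J|\le\delta'$ for every exact encoding $\mu$ of the input bits. All intermediate values of $U$ are moderate on $[0,1]$, and hence so is $U'$.

**The input bits.** Suppose that $u$ and $u'$ are not integers. The $j$-th digit of $\lfloor u\rfloor$ is $(1-\operatorname{sgn}s)/2$, where $s=\sin(\pi u/2^j)$, and likewise for $u'$. Let $\mu$ be the exact encoding of these digits, and let $\tilde\mu$ be obtained by using $P_k$ in place of $\operatorname{sgn}$. Then

$$WU(\tilde\mu)-WJ=W\,(U(\mu)-J)+W\,(U(\tilde\mu)-U(\mu)).$$

As $\mu$ and $J$ are locally constant, the first term and its gradient are $O(M\delta')$. The second term and its gradient are

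$$O^*\big((W+\|\nabla W\|)\,|\tilde\mu-\mu|+W\|\nabla\tilde\mu\|\big).$$

Now $|\sin\pi u|\le2^j|\sin(\pi u/2^j)|$. So for each of the test values $s$ we have $W=O^*(s^2)$ and $\nabla W=O^*(|s|)$. By (4.2), the last bound is $O^*((3/4)^k)$. Both $WU(\tilde\mu)$ and $WJ$ are continuously differentiable, so the estimates extend to integer $u$ and $u'$. We choose $\delta'$, then $k$, and finally eliminate the temporary gates. ∎

Apply Proposition 4.2 to $A,B,C$ to obtain $\tilde A,\tilde B,\tilde C$, and form the expression

$$\tilde A+\mathrm{sq}\circ(\mathrm{root}\circ\tilde C+\tilde B).\tag{4.3}$$

We call the displayed root *gate 0*. Its output will be allowed either sign, and we treat it as an independent variable $w$. Put

$$\tilde h(t)=\big(\tilde C^2+w^2-1,\;\tilde A+\mathrm{sq}(w+\tilde B)\big).$$

We choose the approximations so that, on $[-3,3]^3$, the map $\tilde h$ is $\delta_0/2$-close to $h$ and all the other gates have arguments in $[-1/2,1/2]$.

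## 5 From Expressions to Tensegrities

**5.1 Evaluating an Expression on a 3-Tree** Start with a triangle, and repeatedly insert a vertex into an inner face, joining it to the three vertices of that face. The result is a planar 3-tree $T$.

We assign to each vertex $i$ a corner $s_i$ of the unit square. The first triangle receives three different corners, and each inserted vertex receives the corner missing from its face. Every edge is then horizontal, vertical or diagonal. Each face has one edge of each type, and opposite edges of a $K_4$ have the same type.

A *system on $T$* has a variable $x_e$ for each edge, and the following equations.

- For each insertion, the six variables of the resulting $K_4$ sum to zero.
- Each inner face of $T$ carries either an affine equation in its three variables, or the *circle equation* $x_e^2+x_{e'}^2=1$ on its two non-diagonal edges.

An insertion adds three variables and three equations. Hence there are always two more variables than equations.

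**Proposition 5.1.** *Given an expression in $(y,z)$, we can construct in polynomial time a system with two input edges, an output edge, and one circle equation $a_k^2+b_k^2=1$ for each gate $k$, with the following property. For any values of the inputs and the $b_k$, the remaining equations, which are affine, have exactly one solution. In it, the output edge carries the value of the expression and $a_k$ is the argument of gate $k$, when the expression is evaluated with each gate $l$ returning $b_l$.*

*Proof.* We proceed recursively on a triangle with input edges $y,z$ and output edge $x$. If the expression $F$ is affine, we give the face the equation $x=F(y,z)$. Otherwise we insert a vertex. Let $x',y',z'$ be the new edges opposite to $x,y,z$, so that

$$x+y+z+x'+y'+z'=0.\tag{5.4}$$

The three new faces are treated as follows.

| Face | $F=F_1+F_2$ | $F=U\circ F_1$ |
|---|---|---|
| $\{x',y,z'\}$ | $z'=-F_1(y,\,-y-x')$ | $z'=F_1(y,x')$ |
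| $\{x',y',z\}$ | $y'=-F_2(-z-x',\,z)$ | $x'=z$ |
| $\{x,y',z'\}$ | $x=-y'-z'$ | $x=U(z')$ |

Each entry is a recursive call whose output is the variable on the left and whose inputs are the other two edges of the face. Negation is composition with $s\mapsto-s$. The linear substitutions change only the affine leaves of the expression, and they add $O(1)$ bits per level to each coefficient, once a leaf is written over a common denominator.

If $U$ is a gate, the last entry is replaced by the circle equation with $a_k=z'$ and $b_k=x$. This requires $x$ and $z$ to be non-diagonal. If $x$ is non-diagonal, we arrange this by exchanging the roles of $y$ and $z$ if necessary. If $x$ is diagonal, we first write $F=\mathrm{id}\circ F$, which moves the output of $F$ to the non-diagonal edge $z'$. Thus each node of the expression causes $O(1)$ insertions.

We verify the property by induction. For a sum, (5.4) and the last entry give $x'=-y-z$. The other two calls then give $z'=-F_1(y,z)$ and $y'=-F_2(y,z)$, so $x=F(y,z)$.

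For a composition, we obtain $x'=z$ and $z'=F_1(y,z)$. For every value of $y'$, the last face determines its internal variables uniquely, and neither $x$ nor its gate arguments depend on $y'$. Hence $x=F(y,z)$, and (5.4) determines $y'$. ∎

**5.2 Stability of the System** Apply Proposition 5.1 to (4.3), and let $e^*$ be the output edge. By the count above, the affine equations form a square nonsingular system in the variables other than $y,z$ and the $b_k$. Its inverse is moderate by Cramer's rule.

For $t=(y,z,w)\in[-3,3]^3$, let $\mathbf x(t)$ be the solution of the affine equations with $b_0=w$ and $b_k=\mathrm{root}(a_k)$ for $k\ne0$. It satisfies every equation except possibly the circle equation of gate 0, whose residual is $\tilde h_1(t)$. Its value on $e^*$ is $\tilde h_2(t)$. Both $\mathbf x(t)$ and its derivative are bounded by a moderate number $K$.

We assign an interval $I_e$ to every edge. It is $[-2,2]$ for $y,z,b_0$, it is $[0,2]$ for the other $b_k$, and it is $[-K-1,K+1]$ for all remaining edges. If $|\tilde h_1(t)|\le\delta_0/2$, then $|h_1(t)|\le1/100$. In that case each $x_e(t)$ lies in $I_e$, at distance at least $1/4$ from its ends.

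**Proposition 5.2.** *There is a $\delta_1>0$, with $1/\delta_1$ moderate, such that the following holds. Let $\Psi=\mathbf 0$ be obtained by replacing each equation by a polynomial equation of degree at most three in the same variables, with all coefficients changed by at most $\delta_1$. Suppose that $\Psi(\mathbf x)=\mathbf 0$ and that each $x_e$ is within $\delta_1$ of $I_e$. Then:*

*(i) each $x_e$ lies in $I_e$, at distance at least $1/8$ from its ends;*

*(ii) $D\Psi(\mathbf x)$ has a moderate right inverse;*

*(iii) either the Jacobian of $(\Psi,x_{e^*})$ at $\mathbf x$ has a moderate right inverse, or a solution of ITER can be computed in polynomial time from any rational point within $\delta_0$ of $\mathbf x$.*

*Proof.* The original equations hold at $\mathbf x$ up to $O^*(\delta_1)$. Let $t=(y,z,b_0)$ be read from $\mathbf x$, and consider the gates $k\ne0$ in order of evaluation. The error $a_k-a_k(t)$ is at most a moderate multiple of $\delta_1$ plus the errors of the earlier gates. Moreover,

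$$(b_k-b_k(t))(b_k+b_k(t))=a_k(t)^2-a_k^2+O^*(\delta_1),$$

and $b_k+b_k(t)\ge\sqrt3/2-\delta_1\ge1/2$. By induction, $\mathbf x=\mathbf x(t)+O^*(\delta_1)$. In particular $\tilde h_1(t)=O^*(\delta_1)$. For small $\delta_1$, this proves (i) and shows that Proposition 4.1 applies at $t$.

Now linearize the original equations at $\mathbf x(t)$, and prescribe a right-hand side of norm at most one. First keep $t$ fixed and omit the circle equation of gate 0. After the affine equations are eliminated, the system for the $\dot b_k$ is triangular, with diagonal entries $2b_k(t)\ge1$. So it has a moderate solution.

Adding $D\mathbf x(t)\,\dot t$ preserves these equations. It changes the omitted equation and $\dot x_{e^*}$ by the two components of $D\tilde h(t)\,\dot t$. Since $\|\nabla\tilde h_1(t)\|\ge1/2$, a moderate $\dot t$ satisfies the omitted equation. Unless $t$ yields a solution of ITER, the singular values of $D\tilde h(t)$ are at least $\delta_0/2$, and we can prescribe $\dot x_{e^*}$ as well.

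Finally, $D\Psi(\mathbf x)$ differs from this linearization by $O^*(\delta_1)$. This gives (ii) and (iii) for small $\delta_1$. ∎

**5.3 Enforcing the System with Bars** Let $R$ be a large integer. Put $\sigma_e=-1$ for diagonal edges and $\sigma_e=1$ for the others. For a configuration $\mathbf q$ and an edge $e=(i,j)$ of $T$, define

$$x_e(\mathbf q)=\sigma_e\,\frac{\|q_i-q_j\|^2-R^2\|s_i-s_j\|^2}{2R}.\tag{5.5}$$

Thus we use distances as coordinates, in the manner of [17]. This lets us treat all reflections of parts of the framework at once.

For four points, let $\Delta$ be the Gram determinant of the three vectors from one point to the others. It is a cubic polynomial in the six squared distances, proportional to the Cayley–Menger determinant. In particular, it does not depend on the base point, and it vanishes for points in the plane. We shall make each equation of our system approximate an equation $\Delta=0$.

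**The starting configuration.** Let $\mathbf x^\circ=\mathbf x\big(1,1,(1-\tilde C(1,1)^2)^{1/2}\big)$. It satisfies the whole system. There are moderate vectors $u_i\in\mathcal R^2$ such that

$$\sigma_e\langle s_i-s_j,u_i-u_j\rangle=x_e^\circ\qquad\text{for all edges }e=(i,j)\text{ of }T.$$

Indeed, these equations are independent on the first triangle. At each insertion, two of the three new equations determine the new vector. The third follows from (5.4), because $\sigma$ is an equilibrium stress of the square with its diagonals. Put $p_i=Rs_i+u_i$, so that $\mathbf x(\mathbf p)=\mathbf x^\circ+O^*(1/R)$.

In every inner face we add a *hub*, joined by bars to the three vertices of the face. Its position in $\mathbf p$, given below, fixes the lengths of these bars. Then $\Delta$, for the face and its hub, becomes a polynomial in the three variables of the face. In the next three paragraphs, error terms refer to the coefficients of polynomials.

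**Insertions.** Suppose that $\Gamma_0$ is a positive semidefinite $3\times3$ matrix whose kernel is spanned by $\lambda$. Its adjugate is $\alpha\lambda\lambda^T$ for some $\alpha>0$. Hence, for moderate $\Gamma_0$ and $\Gamma_1$,

$$R\det(\Gamma_0+\Gamma_1/R)=\alpha\,\lambda^T\Gamma_1\lambda+O^*(1/R).\tag{5.6}$$

Apply this to the Gram matrix of a $K_4$ of $T$, divided by $R^2$. The corners of the square have the affine dependency $(1,-1,1,-1)$. For coefficients that sum to zero, $\|\sum\lambda_iq_i\|^2=-\sum_{i<j}\lambda_i\lambda_j\|q_i-q_j\|^2$, and here $-\lambda_i\lambda_j=\sigma_{ij}$. Therefore a multiple of $\Delta$ equals $\sum_ex_e+O^*(1/R)$.

**Affine faces.** Let the vertices be $1,2,3$, and write the equation as $\sum_ec_e(x_e-x^\circ_e)=0$. Before choosing $R$, perturb the $c_e$ to non-zero rationals $c'_e$ with $\nu=\sum_e\sigma_e/c_e'\ne0$, changing each coefficient of the equation by at most $\delta_1/4$. Put $\lambda_k=\sigma_e/(\nu c'_e)$, where $e$ is the edge opposite to $k$. Then $\sum\lambda_k=1$. Place the hub at $Rs$, where $s=\sum\lambda_ks_k$.

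Apply (5.6) to the Gram matrix based at the hub, divided by $R^2$, with $\Gamma_0$ the Gram matrix of the vectors $s_k-s$. The linear part of $\lambda^T\Gamma_1\lambda$ is

$$-2\sum_{i<j}\lambda_i\lambda_j\sigma_{ij}x_{ij}=-2\lambda_1\lambda_2\lambda_3\,\nu\sum_ec_e'x_e .$$

Since $\Delta$ vanishes at $\mathbf x(\mathbf p)$, a multiple of $\Delta$ equals $\sum_ec'_e(x_e-x_e^\circ)+O^*(1/R)$.

**Circle faces.** Let the vertices be $0,1,2$, with $(0,1)$ horizontal and $(0,2)$ vertical. Place the hub at $Rs_0+(\xi,\eta)$, where $\xi$ is the first coordinate of $u_1$ and $\eta$ is the second coordinate of $u_2$. Its squared distances to $p_1$ and $p_2$ are $R^2+O^*(1)$. Its squared distance to $p_0$ is $(x^\circ_{01})^2+(x^\circ_{02})^2=1$. After the two long vectors are divided by $R$, the Gram matrix based at the hub is

$$\begin{bmatrix}1&0&-x_{01}\\0&1&-x_{02}\\-x_{01}&-x_{02}&1\end{bmatrix}+O^*(1/R).$$

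Hence a multiple of $\Delta$ equals $x_{01}^2+x_{02}^2-1+O^*(1/R)$.

**Intervals.** For each edge $e$ of $T$, let $\ell^-<\ell^+$ be the lengths that correspond to the ends of $I_e$ under (5.5). For large $R$ we have $\ell^+-\ell^-\ge1$. Join the ends of $e$ by a path of two bars, of lengths $(\ell^+\pm\ell^-)/2$. We call its middle vertex an *elbow*. It can be placed in $\mathbf p$ because $x_e(\mathbf p)\in I_e$.

Let $G$ consist of the bars at the hubs and elbows, together with the strut $e^*$. No other edge of $T$ belongs to $G$. Then $G$ is a planar partial 3-tree, and its bars form a connected spanning subgraph. Round $\mathbf p$ to rational coordinates with error at most $R^{-2}$, which does not affect the estimates above. Fix $R$ so large that the normalized equations $\Delta=0$ agree with our system up to $\delta_1/2$ in every coefficient, and so that the estimates in the next proof hold. The construction takes polynomial time.

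**Proposition 5.3.** *There is an $\epsilon>0$, with $1/\epsilon$ moderate, such that every weak solution $(\mathbf q,\omega)$ of $(G,\mathbf p,\epsilon)$ in $\mathcal R^2$ has $\omega_{e^*}\ne0$. Moreover, a solution of ITER can be computed in polynomial time from any rational point within $\delta_0$ of $\mathbf x(\mathbf q)$.*

*Proof.* Take $\epsilon\le R^{-2}$. By the triangle inequality at the elbows, each $x_e(\mathbf q)$ is within $O(R^{-2})\le\delta_1$ of $I_e$. Let $\Psi$ consist of the normalized polynomials $\Delta$, formed with the lengths that the bars at the hubs have in $\mathbf q$. Then $\Psi(\mathbf x(\mathbf q))=\mathbf 0$. The coefficients differ by $O^*(\epsilon)$ from those for $\mathbf p$, so Proposition 5.2 applies for small $\epsilon$.

Suppose that the first alternative of Proposition 5.2(iii) holds. Prescribe rates of change in $[-1,1]$ for the squared lengths of all edges of $G$. We claim that moderate velocities $\dot q_i$ achieve these rates.

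The right inverse gives moderate rates for the edges of $T$, with the prescribed rate on $e^*$, such that every linearized equation $\Delta=0$ holds. We realize these rates on the first triangle. We then treat the inserted vertices in order, followed by the hubs.

Each such vertex $v$ has three earlier neighbors $a,b,c$. These can be labelled so that the triangles $abc$ and $abv$ have area at least one in $\mathbf q$. Indeed, their sides are within $O^*(1)$, uniformly in $R$, of those of $R$ times a fixed non-degenerate triangle. For the hub of an affine face this uses $\lambda_k\ne0$, and for the hub of a circle face we take $\{a,b\}=\{1,2\}$.

Choose $\dot q_v$ to give the required rates on $va$ and $vb$. The actual and the required rates both satisfy the linearization of $\Delta=0$, and they agree on five of the six pairs. Since

$$\left|\frac{\partial\Delta}{\partial\|q_v-q_c\|^2}\right|=4\,\mathrm{area}(abc)\,\mathrm{area}(abv)\ne0,$$

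they agree on $vc$ too. By Proposition 5.2(i) and Heron's formula, the triangle at each elbow also has area at least one, so the rates of its two bars can be chosen freely. The velocities grow by at most a moderate factor per vertex. This proves the claim.

Now choose $e$ with $|\omega_e|=\|\omega\|_\infty$, and prescribe the rate $1$ on $e$ and $0$ on the other edges of $G$. Then

$$\sum_i\langle f_i,\dot q_i\rangle=\sum_{(i,j)\in E}\omega_{ij}\langle q_i-q_j,\dot q_i-\dot q_j\rangle=\omega_e/2 .$$

The left side is $O^*(\epsilon)\|\omega\|_\infty$, which is a contradiction for small $\epsilon$. Hence the second alternative of Proposition 5.2(iii) holds.

If $\omega_{e^*}=0$, then the rate on $e^*$ is irrelevant. The same argument then gives a contradiction using only Proposition 5.2(ii). ∎

**5.4 Putting Everything Together** We can now prove the lower bounds.

*Proof of Theorem 3.1(c) and (d).* Proposition 5.3 proves (c) for $d=2$. Let $d\ge3$ be polynomially bounded, and translate the planar instance so that $p_1=\mathbf 0$. Add $d-2$ *apexes*, one on each of the last $d-2$ coordinate axes, at a large distance $H$ from the origin. Join them by bars to one another and to all the old vertices, and use the tolerance $1/H$. The new graph is a partial $(d+1)$-tree.

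Let $(\mathbf q,\omega)$ be a weak solution, normalized so that $q_1=\mathbf 0$ and $\|\omega\|_\infty=1$. By connectivity, $\|q_i\|=O^*(1)$ for every old vertex $i$. For distinct apexes $a,b$, the bar lengths give

$$\|q_a\|^2=H^2+O(1),\qquad\langle q_a,q_b\rangle=O(1),\qquad\langle q_i,q_a\rangle=O^*(1).$$

The inner product of $f_i$ with $q_a/H^2$ now shows that $\omega_{ia}=O^*(H^{-2})$. The inner product of $f_a$ with $q_b/H^2$ shows that $\omega_{ab}=O^*(H^{-2})$. So for large $H$, the norm $\|\omega\|_\infty$ is attained on an old edge.

Project onto the plane orthogonal to all the $q_a$. Each old vertex moves by $O^*(1/H)$, and the apexes go to the origin. Hence the old bars have errors $O^*(1/H)$, and the old edges exert net forces $O^*(1/H)$. For a suitable moderate $H$, the projection is a weak solution of the planar instance. Its vector (5.5) is within $\delta_0$ of the one computed from $\mathbf q$ itself. Proposition 5.3 gives $\omega_{e^*}\neq0$ and a solution of ITER. This proves (c).

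For (d), let $n$ be the number of old vertices, and take $d=2+n^{\lceil1/\gamma\rceil}$. Then $|E|\ge d-2$, so $n\le|E|^\gamma$. Also $2|E|\le(n+d)^2$. Therefore $d\ge\sqrt{2|E|}-|E|^\gamma$. ∎

## 6 Conclusion

We have shown that the extra dimensions in the theorem of So and Ye cannot be avoided, unless all of PLS is solvable in polynomial time. In $\mathcal R^3$, an equilibrium can be computed to high accuracy for graphs of treewidth three, and doing so is PLS-complete for treewidth four. Our three-dimensional instances become 3-realizable when one vertex is deleted. We do not know whether the problem stays hard in $\mathcal R^3$ when the bars form a 3-realizable graph and only the strut destroys that property.

## 7 Appendix

Let $n=|V|$. Let $\mathcal E(\mathbf q)$ be the sum of the squared lengths of the cables minus that of the struts.

**7.1 Proof of Theorem 3.1(a)** Let $\ell$ bound the squared bar lengths. Let $r_e(\mathbf q)$ be the error in the squared length of bar $e$, and let $r=\max_e|r_e|$. By connectivity, $|\mathcal E(\mathbf q)|\le n^4(\ell+r)$. Put

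$$\Phi=\mathcal E+K\sum_er_e^2,\qquad K=n^4(2\ell+1)/\epsilon^2 .$$

If $\Phi(\mathbf q)\le\Phi(\mathbf p)$, then $Kr^2\le n^4(2\ell+r)$, and so $r\le\epsilon$. Give bar $e$ the stress $2Kr_e$, the cables $1$ and the struts $-1$. Then $\nabla_i\Phi=2f_i$.

We search over the points of a fine grid through $\mathbf p$ that satisfy $q_1=p_1$ and $\Phi(\mathbf q)\le\Phi(\mathbf p)$. These points have polynomial bit size. Within distance two of the sublevel set, the first two derivatives of $\Phi$ are bounded by a moderate $\Lambda$.

If some $\|f_i\|>\epsilon$, then the step $-\nabla\Phi/\Lambda$ decreases $\Phi$ by at least $2\epsilon^2/\Lambda$. Translating to restore $q_1=p_1$ does not change $\Phi$, and rounding to a sufficiently fine grid preserves a strict decrease. With this neighbor rule, every local optimum gives a strong solution. ∎

**7.2 Proof of Theorem 3.1(b)** We combine the SDP of [18] with the dimension reductions of [1, 3]. Pin vertex 1 at the origin. Minimize $\mathcal E$ over Gram matrices $X$ of the other vertices, with every squared bar length increased by $\epsilon/2$. The feasible set is moderately bounded. Appending a regular simplex to $\mathbf p$ gives a feasible $X_0\succeq(\epsilon/4)I$.

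Let $\Omega$ be the Laplacian with weights $1$ on the cables, $-1$ on the struts and $\omega_e$ on the bars, with row and column 1 removed. Up to a constant, the dual problem minimizes $\operatorname{tr}(\Omega X_0)$ subject to $\Omega\succeq\mathbf 0$, and the duality gap is $\operatorname{tr}(\Omega X)$. By connectivity, large equal weights on the bars give $\Omega\succeq I$. The bound on $X_0$ shows that dual solutions of moderate value are moderate.

Strong duality and the ellipsoid method [8] therefore give feasible $X$ and $\omega$ with gap at most $\tau$, in time polynomial in the input size and $\log(1/\tau)$. Suppose that the squared lengths of all edges in $\mathbf q$ are within $\tau$ of those given by $X$. Let $Y$ have the rows $q_i-q_1$, for $i\neq1$. Then

$$\|\Omega Y\|_F^2\le\|\Omega\|\operatorname{tr}(Y^T\Omega Y)=O^*(\tau).$$

The rows of $\Omega Y$ are the forces $f_i$ with $i\ne1$, and $f_1$ is minus their sum. So $(\mathbf q,\omega)$ is a strong solution for small $\tau$. It remains to find such a $\mathbf q$ in $\mathcal R^d$.

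Given a tree decomposition of width at most $d$, replace $X$ by $X+(\tau/4)I$. Order the vertices so that, in a chordal completion of $G$, the earlier neighbors of each vertex form a clique of size at most $d$. Place each vertex in $\mathcal R^d$ at the distances from this clique that $X$ prescribes. The perturbation bounds the condition numbers of these simplices by $O^*(1/\tau)$, so polynomially many bits suffice.

If $d\ge\sqrt{2|E|}-1$, start from an approximate factorization of $X$. While the ambient dimension $k$ exceeds $d$, we have $\binom{k+1}2>|E|$. Hence some symmetric $Z\ne\mathbf 0$ satisfies $(q_i-q_j)^TZ(q_i-q_j)=0$ on all edges. Scale $Z$ so that $\|Z\|=1$ and $-1$ is an eigenvalue. The map $(I+Z)^{1/2}$ preserves all edge lengths and lowers the dimension. Rounding after each of the at most $n$ steps causes only additive errors, so polynomially many bits again suffice. ∎
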